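\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Ic}{\mathcal I}
\newcommand{\F}{\mathbb F}
\newcommand{\ZS}{Z_\Sigma}
\newcommand{\lu}{\ell^*_{\mathrm u}}

\begin{document}
\title{Hierarchical Secure Aggregation with Heterogeneous Security Constraints: Key Size at Every Input Length and over Every Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hierarchical secure aggregation, $K$ users send masked inputs through relays to a server that recovers their sum. Prescribed sets of inputs must stay hidden from the server and from each relay, even under collusion with prescribed sets of users. Li \emph{et al.} studied the source key rate of this problem for a field and an input length chosen by the designer, and left one regime open.

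We determine the key size when the field $\F_q$ and the input length $L$ are both given. For every feasible instance, the shortest source key has between $R^*L\log_2q$ and $R^*L\log_2q+K\log_2(32KN)$ bits, where $R^*$ is the value of a linear program and $N$ counts the maximal colluding sets. Security is perfect, and every message has exactly $L$ symbols. This yields the rate region in all regimes, including individual key rates. Over every large field it gives the exact key length $\lceil R^*L\rceil$ whenever $R^*L$ is not an integer. For every $q$, we show that the worst-case excess over $R^*L$ is $K\log_q(K/\ln K)+O(K)$ symbols. Finally, non-uniform source keys are essential: on an explicit instance with optimal communication, two key symbols suffice, while a uniform source key needs $K/2$ symbols even with nonlinear coding.
\end{abstract}

\section{Introduction}

In federated learning, a server trains a model from updates that users compute on their own data~\cite{FL}. Secure aggregation lets the server obtain the sum of these updates without seeing them individually~\cite{Bonawitz}. In the information-theoretic version, users mask their inputs with correlated keys derived from a source key, and the size of that key is the main cost. Zhao and Sun~\cite{ZS} showed that protecting all $K$ inputs in a star network requires source key rate $K-1$. Li, Zhao and Sun~\cite{LZS} allowed arbitrary protected and colluding sets, and expressed the optimal rate through a linear program (LP).

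Hierarchical secure aggregation (HSA) places relays between the users and the server, and requires security against the relays too~\cite{HSA}. Li, Zhang, Lv, Fan, Chen and Caire~\cite{Source} combined this network with arbitrary protected and colluding sets. Their work is the closest to ours. They state formulas for the source key rate in two regimes and bounds in a third, and they list the third regime and the individual key rates as open problems. Decentralized~\cite{DSA} and multi-server~\cite{Multi} versions have followed, the latter with a similar gap. Individual key rates have been studied for vector linear aggregation in a star network~\cite{HU}.

These works concern rates. The schemes of~\cite{Source} take a large field and split each input into as many pieces as the common denominator of an LP solution. We ask how much key is needed when the input alphabet is fixed in advance. An answer for every alphabet also determines the rates.

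The main difficulty is that some users should hold only a fraction of an input's worth of key. If an input is one element of a prime field, it has no subspaces or subgroups from which to form such a fraction. Rounding up to whole symbols can multiply the key size by a factor of order $K$. Splitting the input into digits creates carries, which must be hidden perfectly without lengthening the messages.

\subsection{Summary of Contributions}
\begin{itemize}
\item We determine the source and individual key sizes for every field and input length, up to a number of bits that depends on neither (Theorem~\ref{thm:1}). The two open problems above are solved as a consequence.
\item We determine, up to $O(K)$ symbols, the largest possible difference between the true key length and the length predicted by the rate (Theorem~\ref{thm:2}).
\item We prove that requiring a uniform source key can cost a factor of $K/4$ (Theorem~\ref{thm:3}).
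\end{itemize}

Several tools come from earlier work. The entropy converse follows Lemmas 2--4 of~\cite{Source} and uses the chain-rule weights of~\cite{LZS}; random linear keys also appear in both papers. Our nonlinear keys use one independent mask for each critical coalition, as in replicated secret sharing~\cite{ISN}. Adding these masks parallels the convolution of fundamental domains used to tile with several lattices~\cite{KW}. We also use the collision estimate behind the leftover hash lemma~\cite{ILL} and the support reduction of Koller and Megiddo~\cite{KM}. The second-moment step in Lemma~\ref{lem:ramp} is related to the Fourier bound of Bogdanov, Guo and Komargodski~\cite{BGK} on share alphabets. Here reconstruction is guaranteed only from all shares together, and we bound their joint support.

\emph{Notation.} For a set $A$ of users, $Z_A=(Z_k)_{k\in A}$ and $Z(A)=\sum_{k\in A}Z_k$, and likewise for other indexed quantities. For a random variable $V$, $|V|$ is the number of values it takes with positive probability. We put $G=\F_q^L$ and $Q=q^L$. Entropies are in base $Q$, so one input has entropy $1$.

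\section{Problem Statement}

\subsection{Network Model}
We use the model of~\cite{Source}. The set $\Kc$ of $K$ users is partitioned into nonempty clusters $\Kc_1,\dots,\Kc_U$, with $U\ge2$. The inputs $W_k$ are independent and uniform on $G$. The source key $\ZS$ is a finite random variable independent of the inputs, and the key $Z_k$ of user $k$ is a function of $\ZS$. Write $C_A=(W_A,Z_A)$.

User $k\in\Kc_u$ sends relay $u$ a function $X_k$ of $(W_k,Z_k)$. Relay $u$ sends the server a function $Y_u$ of $X_{\Kc_u}$. With $Y=(Y_1,\dots,Y_U)$, recovery means that
\begin{equation}\label{eq:rec}
H(W(\Kc)\mid Y)=0.
\end{equation}

\subsection{Security Model}
The protected sets $\Sc$ and the colluding sets $\Tc$ are nonempty families of subsets of $\Kc$, closed under taking subsets. Let $N$ be the number of maximal members of $\Tc$. For all $S\in\Sc$, $T\in\Tc$ and all relays $u$, we require
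\begin{align}
I(Y;W_S\mid W(\Kc),C_T)&=0,\label{eq:server}\\
I(X_{\Kc_u};W_S\mid C_T)&=0.\label{eq:relay}
\end{align}
A \emph{scheme} is a choice of keys and messages satisfying \eqref{eq:rec}--\eqref{eq:relay}. The users in $\Pc=\bigcup_{S\in\Sc}S$ are \emph{protected}, and those in $\Hc=\Kc\setminus\Pc$ are \emph{helpers}. We assume $\Pc\neq\emptyset$.

\textbf{Performance Metrics.}
A variable $V$ fits in $\ell$ symbols if $|V|\le q^\ell$. A scheme is \emph{communication-optimal} if every message fits in $L$ symbols. Among such schemes, let $\ell^*(q,L)$ be the least number of symbols in which the source key fits. Let $\lu(q,L)$ be the least $\ell$ when $\ZS$ must be uniform on $\F_q^\ell$. The rates $R_X,R_Y,R_{Z_k},R_{\ZS}$ are numbers of symbols divided by $L$. The rate region for a given $q$ is the closure of the tuples achievable over all $L$.

\subsection{Auxiliary Definitions}
\begin{definition}[Tests]
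A \emph{test} $\tau=(T;B_1,\dots,B_j)$ consists of $T\in\Tc$ and $j\ge1$ disjoint nonempty blocks outside $T$, whose union $B$ belongs to $\Sc$. Its \emph{residual set} is $D=\Kc\setminus(T\cup B)$. It must have one of two types.
\begin{itemize}
\item \emph{Relay test:} the blocks are single users of one cluster.
\item \emph{Server test:} $B_i=\Kc_{u_i}\setminus T$ for distinct relays $u_1,\dots,u_j$, and $D\ne\emptyset$.
\end{itemize}
A residual set is \emph{critical} if it contains only helpers. In that case $D=\Hc\setminus T$.
\end{definition}

A test lists $j$ messages that only keys can mask. It is determined by its type, $T$ and $B$, so there are at most $2(3^K-2^K)\le4^K$ tests.

\begin{definition}[Admissible pairs]
A pair $(R,b)$ with $b\in[0,1]^{\Kc}$ is \emph{admissible} if $b_k=1$ for all $k\in\Pc$ and every test satisfies
\begin{equation}\label{eq:LP}
b(D)\ge1,\qquad b(T)+j\le R.
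\end{equation}
Let $R^*$ be the least $R$ in an admissible pair.
\end{definition}

Admissible pairs exist exactly when no residual set is empty. We then call the instance \emph{feasible}, and $R^*$ is rational.

\begin{example}\label{ex:1}
For $1\le d<n$, the instance $\Ic(n,d)$ has clusters $\{0\}$ and $\{1,\dots,n\}$. Only user $0$ is protected, and any set of at most $n-d$ helpers may collude. By \eqref{eq:LP}, any $d$ helpers have total weight at least $1$. The mean helper weight is thus at least $1/d$, and $R\ge1+(n-d)/d$. Equal weights attain this, so $R^*=n/d$.
\end{example}

\section{Main Results}

\begin{theorem}\label{thm:1}
An infeasible instance has no scheme. For a feasible instance, the following hold for every $q$ and every $L\ge1$.
\begin{enumerate}
\item For every scheme there is an admissible $(R,b)$ such that $H(\ZS)\ge R$ and $H(Z_k)\ge b_k$ for all $k$. In particular,
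\[
|\ZS|\ge Q^R,\qquad |Z_k|\ge Q^{b_k}.
\]
Also, every message has entropy at least $1$.
\item For every admissible $(R,b)$ there is a communication-optimal scheme with
\[
|\ZS|\le(32KN)^K\,Q^R,\qquad |Z_k|\le 8KN\,Q^{b_k}\quad\text{for all }k.
\]
\end{enumerate}
\end{theorem}

Letting $L\to\infty$ gives the first corollary.

\begin{corollary}\label{cor:1}
For every feasible instance and every $q$, the rate region consists of the tuples with
\[
R_X\ge1,\quad R_Y\ge1,\quad R_{\ZS}\ge R,\quad R_{Z_k}\ge b_k\ \ (k\in\Kc)
\]
for some admissible $(R,b)$. The optimal source key rate is $R^*$.
\end{corollary}

If $c$ is the denominator of $R^*$, then $\lfloor R^*L\rfloor+1\ge R^*L+1/c$ for every $L$. This gives the second.

\begin{corollary}\label{cor:2}
If $q\ge(32KN)^{cK}$, then for every $L\ge1$,
\[
\lceil R^*L\rceil\le\ell^*(q,L)\le\lfloor R^*L\rfloor+1.
\]
Hence $\ell^*(q,L)=\lceil R^*L\rceil$ whenever $R^*L$ is not an integer.
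\end{corollary}

\begin{remark}[Comparison with~\cite{Source}]
Corollary~\ref{cor:1} closes the gap in Theorem 3 of~\cite{Source}. It also corrects Theorem 1 of that paper. Take clusters $\{1,2\},\{3,4\},\{5,6\}$, the maximal protected set $\{1,2,3\}$, and maximal colluding sets $\{4\}$ and $\{5,6\}$. This instance falls under their Condition 1, Case 4), with stated rate $\max\{a^*,d^*\}=2$. However, the server test $(\{4\};\{1,2\},\{3\})$ forces $b_5+b_6\ge1$, and the relay test $(\{5,6\};\{1\},\{2\})$ then forces $R\ge3$. Our proofs do not rely on the theorems of~\cite{Source}.
\end{remark}

\begin{theorem}\label{thm:2}
Let $K\ge3$, $n=K-1$, and let $q$ be any prime power.
\begin{enumerate}
\item For every feasible instance and every $L$, an $\F_q$-linear scheme gives
\[
\lu(q,L)\le R^*L+K\log_q\frac{2K}{\ln K}+4K.
\]
\item There are a feasible instance and an $L$ for which every scheme, with messages of any length, has
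\[
\log_q|\ZS|\ge R^*L+n\log_q\frac{n}{\lceil\log_2n\rceil}-4n.
\]
\end{enumerate}
Thus the supremum of $\ell^*(q,L)-R^*L$ over feasible $K$-user instances and all $L$ is
\[
K\log_q(K/\ln K)+O(K),
\]
with an absolute implied constant. The same holds for $\lu$.
\end{theorem}

\begin{theorem}\label{thm:3}
For the instance $\Ic(n,d)$ and every prime $p>n$,
\[
\lu(p,1)=n-d+1.
\]
In particular, for even $K\ge4$ and all sufficiently large primes $p$, the instance $\Ic(K-1,K/2)$ has $\ell^*(p,1)=2$ and $\lu(p,1)=K/2$.
\end{theorem}

These results have three further consequences.
\begin{enumerate}
\item The excess of $K\log_2(32KN)$ bits in Theorem~\ref{thm:1} has the best possible order for instances with polynomially many maximal colluding sets. Section~\ref{sec:lower} gives an excess of $\Omega(K\log K)$ bits with $N<K^2$.
\item Corollary~\ref{cor:1} also holds for uniform source keys, by Section~\ref{sec:linear}. Theorem~\ref{thm:3} shows that part 2) of Theorem~\ref{thm:1} does not. A non-uniform key can still be sampled exactly from at most $\log_2|\ZS|+2$ fair bits on average~\cite{KY}.
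\item Both values in Corollary~\ref{cor:2} occur when $R^*L$ is an integer. For $\Ic(n,1)$ we have $\ell^*(p,1)=n=R^*$. For $\Ic(4,2)$ we have $R^*=2$, so a two-symbol source key would have full entropy and be uniform. Theorem~\ref{thm:3} then gives $\ell^*(p,1)=3$.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:1}}

All our schemes use keys $Z_k\in G$ with $Z(\Kc)=0$ and messages
\begin{equation}\label{eq:add}
X_k=W_k+Z_k,\qquad Y_u=X(\Kc_u).
\end{equation}
The keys \emph{pass} a test if $(Z(B_1),\dots,Z(B_j))$ is uniform on $G^j$ and independent of $Z_T$. This depends only on the law of
\[
\pi_\tau(Z)=(Z_T,Z(B_1),\dots,Z(B_j)).
\]
The following lemma is proved in Section~\ref{sec:security}.

\begin{lemma}\label{lem:sec}
If zero-sum keys pass every test, then \eqref{eq:add} is a communication-optimal scheme.
\end{lemma}

\subsection{Achievable Scheme of Example~\ref{ex:1}}
Consider $\Ic(3,2)$ with $L=1$ and $q=p$ prime, so that $R^*=3/2$. Let $m=\lceil\sqrt p\,\rceil$. Draw $g_1,g_2,g_3$ independently and uniformly from $\{0,\dots,p-1\}$, and write $g_i=x_i+my_i$ with $0\le x_i,y_i<m$. Modulo $p$, set
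\[
Z_1=x_3+x_2-y_2,\qquad Z_2=m(y_3+y_1-x_1),\qquad Z_3=(m+1)(y_2+x_1),
\]
and $Z_0=-(Z_1+Z_2+Z_3)=-(g_1+g_2+g_3)$.

The key $Z_i$ does not involve $g_i$. Hence $Z_0$ is uniform and independent of each single helper key, and all tests are passed. Each helper key takes at most $3m$ values. The source key $(Z_1,Z_2,Z_3)$ therefore fits in $\frac32\log_2p+O(1)$ bits. The example works because a sum of a few elements of an arithmetic progression lies in a progression only a few times longer.

\subsection{General Converse Proof}

\begin{lemma}\label{lem:conv}
In every scheme, every test satisfies $H(Z_B\mid Z_T)\ge j$ and $H(Z_D\mid Z_T)\ge1$.
\end{lemma}
\begin{IEEEproof}
Let $M_i=X_k$ for a relay test with $B_i=\{k\}$, and $M_i=Y_{u_i}$ for a server test. Then $M_i$ is a function of $C_{B_i\cup T}$. With $M=(M_1,\dots,M_j)$, we have
\begin{equation}\label{eq:hide}
I(M;W_B\mid C_T)=0.
\end{equation}
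For a relay test this follows from \eqref{eq:relay}. For a server test it follows from \eqref{eq:server}, because $D\ne\emptyset$ makes $W(\Kc)$ independent of $(W_B,C_T)$.

The pair $(M_i,C_{\Kc\setminus B_i})$ determines $Y$, and hence $W(B_i)$. Thus $H(M_i\mid C_{\Kc\setminus B_i})\ge1$. Since $C_{\Kc\setminus B_i}$ determines $C_T$ and the other components of $M$, the chain rule and \eqref{eq:hide} give
\[
j\le H(M\mid C_T)=H(M\mid C_T,W_B)\le H(Z_B\mid Z_T).
\]
Similarly, $(M,C_T,C_D)$ determines $W(B)$. Using \eqref{eq:hide} again,
\begin{align*}
1&=H(W(B)\mid M,C_T)=I(W(B);C_D\mid M,C_T)\\
&\le I(C_B;C_D\mid C_T)=I(Z_B;Z_D\mid Z_T)\le H(Z_D\mid Z_T).
\end{align*}
The last equality holds because the inputs are independent of each other and of the keys.
\end{IEEEproof}

The second inequality rules out an empty residual set, so an infeasible instance has no scheme.

Order the helpers, and let $\beta_k$ be the entropy of $Z_k$ given the keys of all earlier helpers. Then
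\begin{equation}\label{eq:chain}
H(Z_{\Hc})=\beta(\Hc),\qquad H(Z_A)\ge\beta(A)\quad\text{for }A\subseteq\Hc.
\end{equation}
Put $b_k=\min\{1,\beta_k\}$ on $\Hc$ and $b_k=1$ on $\Pc$. We claim that $(H(\ZS),b)$ is admissible.

Fix a test. For each $k\in T\cap\Pc$, the relay test $(T\setminus\{k\};\{k\})$ gives $H(Z_k\mid Z_{T\setminus\{k\}})\ge1$. Therefore
\[
H(Z_T)\ge H(Z_{T\cap\Hc})+|T\cap\Pc|\ge b(T),
\]
and Lemma~\ref{lem:conv} gives $H(\ZS)\ge b(T)+j$. If $D$ meets $\Pc$, then $b(D)\ge1$. Otherwise $D=\Hc\setminus T$, and
\[
1\le H(Z_D\mid Z_{T\cap\Hc})=H(Z_{\Hc})-H(Z_{T\cap\Hc})\le\beta(D).
\]
This also implies $b(D)\ge1$, which proves the claim.

The bound $H(Z_k)\ge b_k$ follows from \eqref{eq:chain} for helpers, and from the test $(\emptyset;\{k\})$ for protected users. Finally, for $k\in\Kc_u$, either of $X_k$ and $Y_u$ determines $W_k$ when combined with $C_{\Kc\setminus\{k\}}$. Both messages thus have entropy at least $1$. This proves part 1).

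\subsection{General Achievable Scheme}
Fix an admissible $(R,b)$. We first reduce the problem to the helper keys.

\begin{lemma}\label{lem:complete}
Suppose that the helper keys satisfy
\begin{equation}\label{eq:star}
Z(\Hc)\text{ is uniform and independent of }Z_{\Hc\setminus D}\text{ for every critical }D.
\end{equation}
Given $Z_{\Hc}$, draw $Z_{\Pc}$ uniformly among the tuples with sum $-Z(\Hc)$. Then every test is passed.
\end{lemma}
\begin{IEEEproof}
If $D$ meets $\Pc$, then $Z_{\Pc\setminus D}$ is uniform and independent of $Z_{\Hc}$. If $D$ is critical, then \eqref{eq:star} makes $Z_{\Pc}$ uniform on $G^{\Pc}$ and independent of $Z_{\Hc\setminus D}=Z_{T\cap\Hc}$. In both cases $Z_B$ is uniform and independent of $Z_T$.
\end{IEEEproof}

Next we construct sets that play the role of the progressions in the example. Let $sA$ denote the set of sums of $s$ elements of $A$, with repetitions allowed.

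\begin{lemma}\label{lem:sets}
There are sets $A_k\subseteq G$, $k\in\Hc$, each containing $0$, such that
\begin{enumerate}
\item $|sA_k|\le4sK\,Q^{b_k}$ for every $s\ge1$;
\item $\sum_{k\in D}2A_k=G$ for every $D\subseteq\Hc$ with $b(D)\ge1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $p$ be the characteristic of $\F_q$. Put $v_k=2KQ^{b_k}$, $r_k=\lfloor\log_pv_k\rfloor$ and $m_k=\lceil v_k/p^{r_k}\rceil\le p$. The box
\[
I_k=\F_p^{r_k}\times\{0,\dots,m_k-1\}\subseteq\F_p^{r_k+1}
\]
satisfies $v_k\le|I_k|\le2v_k$ and $|sI_k|\le s|I_k|$. Choose independent, uniformly random $\F_p$-linear maps $\phi_k:\F_p^{r_k+1}\to G$, and let $A_k=\phi_k(I_k)$. Property 1) holds for every choice.

Fix $D$ with $b(D)\ge1$. The set $I_D=\prod_{k\in D}I_k$ has at least $(2K)^{|D|}Q$ elements. Let $\phi(x)=\sum_{k\in D}\phi_k(x_k)$, so that $\phi(I_D)=\sum_{k\in D}A_k$. Let $\kappa$ be the fraction of pairs $(x,x')\in I_D^2$ with $\phi(x)=\phi(x')$. Two distinct points collide with probability $1/Q$, so
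\[
\mathbb E[Q\kappa-1]\le Q/|I_D|\le(2K)^{-|D|}.
\]
By Cauchy--Schwarz, $\kappa\ge1/|\phi(I_D)|$. Thus $Q\kappa-1$ is nonnegative, and it is at least $1$ if $|\phi(I_D)|\le Q/2$. By Markov's inequality, the latter event has probability at most $(2K)^{-|D|}$.

These probabilities sum to at most $(1+\frac1{2K})^K-1<1$. Hence for some choice of maps, $A=\sum_{k\in D}A_k$ has more than $Q/2$ elements for every such $D$. Then $A$ meets $g-A$ for every $g\in G$, so $A+A=G$.
\end{IEEEproof}

\textbf{Counting critical sets.}
Let $\mathcal D$ be the family of inclusion-minimal critical sets. We show that each helper lies in at most $N$ of them. Suppose $D\in\mathcal D$ has at least two elements and comes from a test with colluding set $T$. Choose a maximal $T'\in\Tc$ containing $T$. If some $k\in D$ belonged to $T'$, adding $k$ to $T$ would give a test with the same blocks and the smaller critical set $D\setminus\{k\}$. Hence $D=\Hc\setminus T'$, and there are at most $N$ such sets. A helper that forms a critical set by itself lies in no other member of $\mathcal D$.

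\textbf{Individual keys.}
For each $D\in\mathcal D$ and $g\in G$, use Lemma~\ref{lem:sets} to fix a representation
\[
g=\sum_{k\in D}z_{k,D}(g),\qquad z_{k,D}(g)\in2A_k.
\]
Draw independent uniform $g_D\in G$ for $D\in\mathcal D$, and give helper $k$ the key
\[
Z_k=\sum_{D\in\mathcal D:\,k\in D}z_{k,D}(g_D).
\]
This key lies in $(2N)A_k$, so $|Z_k|\le8KN\,Q^{b_k}$. Also $Z(\Hc)=\sum_{D\in\mathcal D}g_D$. Every critical $D$ contains some $D'\in\mathcal D$, and $Z_{\Hc\setminus D}$ does not involve $g_{D'}$. Thus \eqref{eq:star} holds. Complete the keys by Lemma~\ref{lem:complete}, and let $\mu$ be their joint law. Protected keys take at most $Q=Q^{b_k}$ values.

\textbf{Source key.}
The support of $\mu$ may be too large, and we reduce it as in~\cite{KM}. Consider the nonnegative functions $\mu'$ on the support of $\mu$ that give each $\pi_\tau(Z)$ the same law as $\mu$ does. At least one test exists, so these functions are probability distributions. They form a nonempty polytope. By \eqref{eq:LP}, the number of linear equations defining it is
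\[
\sum_\tau|\pi_\tau(Z)|\le\sum_\tau Q^j\prod_{k\in T}|Z_k|\le4^K(8KN)^KQ^R.
\]
A vertex $\mu'$ has at most this many nonzero coordinates. Let $\ZS$ be a key tuple drawn from $\mu'$. The keys still sum to zero, obey the individual bounds, and pass every test. Lemma~\ref{lem:sec} completes the proof of part 2).

\section{Proof of Theorem~\ref{thm:2}}

\subsection{General Converse Proof}\label{sec:lower}

\begin{lemma}\label{lem:ramp}
Let $s\ge d\ge1$, and let $V=(V_1,\dots,V_s)$ be a finite random vector. Suppose that a function $f(V)$ is uniform on $G$ and independent of any $s-d$ coordinates of $V$. Then
\[
|V|\ge\prod_{i=1}^s\frac{iQ}{i+dQ}=Q^s\Big/\binom{s+dQ}{s}.
\]
\end{lemma}
\begin{IEEEproof}
We first show that some coordinate takes many values. Let $m_i=|V_i|$, and regard the law $\mu$ of $V$ as a function on the product of the $s$ ranges. For $c\in G$, put
\[
\nu_c=\mu\cdot(\mathbf 1_{\{f=c\}}-1/Q).
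\]
In the Euclidean norm, $\sum_c\|\nu_c\|^2=(1-1/Q)\|\mu\|^2$.

Let $P_i$ average a function uniformly over coordinate $i$. The $P_i$ are commuting orthogonal projections. By the independence hypothesis, the product of any $d$ of them annihilates $\nu_c$. Thus $\nu_c$ has no component in a joint eigenspace on which $d$ or more of the $P_i$ act as the identity. Consequently,
\begin{equation}\label{eq:up}
\sum_{i=1}^s\sum_c\|P_i\nu_c\|^2\le(d-1)\|\mu\|^2.
\end{equation}
On the other hand, we claim that
\begin{equation}\label{eq:low}
\sum_c\|P_i\nu_c\|^2\ge\Big(\frac1{m_i}-\frac1Q\Big)\|\mu\|^2.
\end{equation}
This is trivial if $m_i\ge Q$. Otherwise fix all coordinates but the $i$th, obtaining a line of $m_i$ points. Let $a_c$ be the mass of the points on this line where $f=c$. At most $m_i$ of the $a_c$ are nonzero, so the line contributes
\[
\frac1{m_i}\Big(\sum_ca_c^2-\frac1Q\Big(\sum_ca_c\Big)^2\Big)\ge\Big(\frac1{m_i}-\frac1Q\Big)\sum_ca_c^2
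\]
to the left side of \eqref{eq:low}. Also, $\sum_ca_c^2$ is at least the sum of $\mu^2$ over the line. Summing over lines proves \eqref{eq:low}.

By \eqref{eq:up} and \eqref{eq:low}, some $i$ satisfies $1/m_i\le1/Q+d/s$, that is, $m_i\ge sQ/(s+dQ)$.

Now induct on $s$. For $s=d$, every factor in the claimed bound is at most $1$. For $s>d$, condition on any one of the $m_i$ values of the coordinate just found. The other coordinates then satisfy the hypothesis with parameters $s-1$ and $d$. Adding the $m_i$ resulting bounds completes the induction.
\end{IEEEproof}

Consider any scheme for $\Ic(n,d)$. The input $W_0$ is a function of $(X_0,Z_{\Hc})$: set all helper inputs to zero, form the messages, and decode. This is valid because recovery has zero error and the helper inputs are independent of $(W_0,\ZS)$. By \eqref{eq:relay}, $W_0$ is independent of $(X_0,Z_T)$ for every set $T$ of $n-d$ helpers. After conditioning on a value of $X_0$, Lemma~\ref{lem:ramp} therefore applies to $V=Z_{\Hc}$. If $dQ\le n$, the binomial coefficient is at most $4^n$, and
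\begin{equation}\label{eq:big}
\log_q|\ZS|\ge nL-2n.
\end{equation}

Take $d=\lceil\log_2n\rceil$. If $q>n/d$, part 2) already follows from Theorem~\ref{thm:1}. Otherwise let $L=\lfloor\log_q(n/d)\rfloor\ge1$. Then $L\le d$, so $R^*L=nL/d\le n$. By \eqref{eq:big},
\[
\log_q|\ZS|-R^*L\ge nL-3n\ge n\log_q(n/d)-4n,
\]
which proves part 2).

Taking instead $d=q=2$ and $L=\lfloor\log_2(n/2)\rfloor$, with $n\ge4$, gives an excess of at least $nL/2-2n=\Omega(K\log K)$ bits with $N=\binom n2$.

\subsection{General Achievable Scheme}\label{sec:linear}
Fix an admissible $(R,b)$ and let $\lambda=2K/\ln K$. For each helper, let $E_k\subseteq G$ be the span of $\lceil b_kL+\log_q\lambda\rceil$ uniform vectors, all chosen independently. For a nonzero linear functional $\chi$ on $G$, let $J_\chi$ be the set of helpers $k$ with $\chi(E_k)=0$. Call $\chi$ \emph{bad} if $b(J_\chi)\ge1$.

If $b(J)\ge1$, then $\Pr[J_\chi=J]\le Q^{-1}\lambda^{-|J|}$. Hence
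\[
\mathbb E\sum_{\chi\text{ bad}}|J_\chi|\le\sum_{J\subseteq\Hc}|J|\lambda^{-|J|}\le\frac K\lambda\exp\Big(\frac K\lambda\Big)=\frac{\sqrt K\ln K}2\le K.
\]
Fix an outcome in which the sum is at most $K$. For each bad $\chi$ and each $k\in J_\chi$, enlarge $E_k$ by a vector on which $\chi$ is nonzero. This adds at most $K$ vectors in total. Afterwards, no nonzero functional annihilates all the spaces of a helper set of weight at least $1$. Thus $\sum_{k\in D}E_k=G$ for every critical $D$.

Draw the helper keys independently and uniformly from the $E_k$. Then \eqref{eq:star} holds. The keys completed by Lemma~\ref{lem:complete} pass every test and are uniform on a subspace $\mathcal C\subseteq G^{\Kc}$. By \eqref{eq:LP}, every test has
\[
\dim\pi_\tau(\mathcal C)\le r:=\lfloor RL+K\log_q\lambda+2K\rfloor.
\]
Let $\ell=r+2K$, and choose a uniformly random linear map $\Gamma:\F_q^\ell\to\mathcal C$. A union bound over nonzero functionals shows that $\pi_\tau\Gamma$ fails to map onto $\pi_\tau(\mathcal C)$ with probability less than $q^{r-\ell}\le4^{-K}$. Hence some $\Gamma$ makes all these maps onto.

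Take $\ZS$ uniform on $\F_q^\ell$ and $Z_{\Kc}=\Gamma\ZS$. Every $\pi_\tau(Z)$ keeps its law, so Lemma~\ref{lem:sec} applies. Choosing $R=R^*$ proves part 1). Moreover, each $Z_k$ fits in $b_kL+O(K)$ symbols, so these schemes attain the whole region of Corollary~\ref{cor:1}.

\section{Proof of Theorem~\ref{thm:3}}

\subsection{Converse Proof}
Put $t=n-d$. Consider a communication-optimal scheme with $L=1$ and $\ZS$ uniform on $\Omega=\F_p^\ell$. Label the possible messages of each user by $\F_p$. For each key value, the map from $W_k$ to $X_k$ is injective by \eqref{eq:rec}, and hence bijective. Let $V_k$ be the input that this map sends to $0$. It is a function of $Z_k$. The sum $V_0+\dots+V_n$ is constant, since it is the server's output when all users send $0$.

For a set $T$ of at most $t$ helpers, relay security shows that
\[
\Pr[V_0=w,\ Z_T=z]=\Pr[X_0=0,\ Z_T=z\mid W_0=w]
\]
does not depend on $w$. Thus $V_0$ is uniform and independent of $V_T$.

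Represent $V_1,\dots,V_n$ by integers in $\{0,\dots,p-1\}$, and let $y$ be their sum in $\mathbb Z$. Then $y\bmod p$ is uniform and independent of any $t$ of these integers. In particular, each set
\[
\Omega_s=\{\omega\in\Omega:y(\omega)\equiv s\pmod p\}
\]
has $p^{\ell-1}$ elements. If $g$ is an integer polynomial of degree at most $t$, then $g(y)$ expands into terms that each involve at most $t$ of the $V_k$. Therefore the integer
\[
\Lambda(g)=\sum_{\omega\in\Omega_s}g(y(\omega))
\]
does not depend on $s$.

Let $g_s(x)=(x-s)^t$. Evaluating $\Lambda(g_s)$ on $\Omega_s$ shows that $p^t$ divides it. The finite-difference identity $\sum_{s=0}^t(-1)^s\binom ts g_s=t!$ and the linearity of $\Lambda$ now give
\[
p^t\ \big|\ t!\,\Lambda(1)=t!\,p^{\ell-1}.
\]
Since $p>t$, it follows that $\ell\ge t+1$.

\subsection{Achievable Scheme}
Give independent uniform keys to $t+1$ helpers, zero keys to the other helpers, and minus the sum to user $0$. Every colluding set misses one of the $t+1$ keys, so every test is passed. Thus $\lu(p,1)=t+1$.

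For $\Ic(K-1,K/2)$ this value is $K/2$. Here $R^*=2-2/K$, so Corollary~\ref{cor:2} gives $\ell^*(p,1)=2$ for all large $p$.

\section{Proof of Security}\label{sec:security}
We prove Lemma~\ref{lem:sec}. All messages lie in $G$, and $\sum_uY_u=W(\Kc)$. Fix $S\in\Sc$ and $T\in\Tc$.

\textbf{Proof of relay security.}
Let $B=(S\cap\Kc_u)\setminus T$. If $B\ne\emptyset$, its users form a relay test with $T$, so $X_B$ is uniform given $(W_S,C_T)$. Users in $\Kc_u\setminus(S\cup T)$ are masked by their own inputs, so their messages are jointly uniform given $(W_S,C_T,X_B)$. The remaining messages of the cluster are functions of $C_T$. Hence the law of $X_{\Kc_u}$ given $(W_S,C_T)$ does not depend on $W_S$, which is \eqref{eq:relay}.

\textbf{Proof of server security.}
Let $\mathcal A$ be the set of relays whose clusters are not contained in $T$. If $\mathcal A$ is empty, $C_T$ determines $Y$ and we are done. Otherwise choose $u_0\in\mathcal A$ as follows. If some user $k_0$ lies outside $S\cup T$, take its relay. If there is no such user, take any member of $\mathcal A$. Split $\mathcal A\setminus\{u_0\}$ into the set $\Uc$ of relays with $\Kc_u\subseteq S\cup T$ and the rest, $\Uc'$.

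If $\Uc\neq\emptyset$, the blocks $\Kc_u\setminus T$, $u\in\Uc$, form a server test with $T$, since the residual set contains $\Kc_{u_0}\setminus T$. Hence $Y_{\Uc}$ is uniform given $(W_{\Kc},Z_T)$.

If $\Uc'\neq\emptyset$, then $k_0$ exists. Choose $k_u\in\Kc_u\setminus(S\cup T)$ for each $u\in\Uc'$. Condition on all keys, on $W(\Kc)$, and on all inputs other than $W_{k_0}$ and the $W_{k_u}$. This fixes $(W_S,C_T,Y_{\Uc})$ and leaves the $W_{k_u}$, $u\in\Uc'$, jointly uniform. So $Y_{\Uc'}$ is uniform under this conditioning.

It follows that $Y_{\Uc\cup\Uc'}$ is uniform given $(W_S,W(\Kc),C_T)$. All other relay messages are functions of $(Y_{\Uc\cup\Uc'},W(\Kc),C_T)$. This proves \eqref{eq:server}.

\section{Conclusion}
One linear program determines the key sizes of HSA with heterogeneous security constraints, over every field and at every input length, up to an additive term independent of the input alphabet. Keys built from arithmetic progressions attain this bound with perfect security and optimal communication. The additive term cannot be removed, and the source key cannot in general be uniform.

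\subsection{Future Work}
Three questions remain. First, when $N$ is exponential in $K$, Theorem~\ref{thm:1} allows an excess of $O(K^2)$ bits. Theorem~\ref{thm:2} reduces this to $O(K\log K)$ for fields of polynomial size, but we do not know whether that order holds for all fields. Second, when $R^*L$ is an integer, we have no general criterion for choosing between the two values in Corollary~\ref{cor:2}. Third, the support reduction solves a very large linear system, and it is open whether keys of the same size can always be sampled efficiently.

\begin{thebibliography}{15}
\bibitem{FL} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{Bonawitz} K. Bonawitz \emph{et al.}, ``Practical secure aggregation for privacy-preserving machine learning,'' in \emph{Proc. ACM CCS}, 2017.
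\bibitem{ZS} Y. Zhao and H. Sun, ``Secure summation: Capacity region, groupwise key, and feasibility,'' arXiv:2205.08458.
\bibitem{LZS} Z. Li, Y. Zhao, and H. Sun, ``Weakly secure summation with colluding users,'' arXiv:2304.09771.
\bibitem{HSA} X. Zhang, K. Wan, H. Sun, S. Wang, M. Ji, and G. Caire, ``Optimal communication and key rate region for hierarchical secure aggregation with user collusion,'' arXiv preprint, 2024.
\bibitem{Source} Z. Li, X. Zhang, J. Lv, J. Fan, H. Chen, and G. Caire, ``Hierarchical secure aggregation with heterogeneous security constraints and arbitrary user collusion,'' arXiv:2507.14768.
\bibitem{DSA} Z. Li, X. Zhang, and G. Caire, ``Optimal key rates for decentralized secure aggregation with arbitrary collusion and heterogeneous security constraints,'' arXiv:2512.16112.
\bibitem{Multi} Z. Li, X. Zhang, J. He, and G. Caire, ``Multi-server secure aggregation with arbitrary collusion and heterogeneous security constraints,'' arXiv:2604.26391.
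\bibitem{HU} L. Hu and S. Ulukus, ``On the capacity region of individual key rates in vector linear secure aggregation,'' arXiv:2601.03241.
\bibitem{ISN} M. Ito, A. Saito, and T. Nishizeki, ``Secret sharing scheme realizing general access structure,'' in \emph{Proc. IEEE Globecom}, 1987.
\bibitem{KW} M. N. Kolountzakis and T. Wolff, ``On the Steinhaus tiling problem,'' \emph{Mathematika}, vol. 46, 1999.
\bibitem{ILL} R. Impagliazzo, L. A. Levin, and M. Luby, ``Pseudo-random generation from one-way functions,'' in \emph{Proc. ACM STOC}, 1989.
\bibitem{KM} D. Koller and N. Megiddo, ``Constructing small sample spaces satisfying given constraints,'' \emph{SIAM J. Discrete Math.}, vol. 7, no. 2, 1994.
\bibitem{BGK} A. Bogdanov, S. Guo, and I. Komargodski, ``Threshold secret sharing requires a linear-size alphabet,'' \emph{Theory of Computing}, vol. 16, no. 2, pp. 1--18, 2020.
\bibitem{KY} D. E. Knuth and A. C. Yao, ``The complexity of nonuniform random number generation,'' in \emph{Algorithms and Complexity: New Directions and Recent Results}. Academic Press, 1976.
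\end{thebibliography}
\end{document}
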